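# ACCELERATED COORDINATE DESCENT WITH TRAJECTORY-AVERAGED LIPSCHITZ CONSTANTS

Claude

*Autonomous unpublished manuscript*

**Abstract:** We study accelerated coordinate descent for a smooth convex function when local Lipschitz constants of all coordinates are available at the current point. Each coordinate is updated at the rings of a random clock whose intensity follows its local constant. Without constraints, the known bound for non-uniform sampling then holds with $\sum_i L_i^{1/2}$ replaced by the average of its local counterpart along the trajectory. On a box, a second method also learns a diagonal metric. It needs constants that are valid for steps of $1/k$ of a side. With $k$ expected updates per coordinate, up to logarithmic factors, its expected error is of order $k^{-2}\sum_i\bar\ell_i(x_i^*-x_i^0)^2$, where $\bar\ell_i$ is a trajectory average. For logistic regression the clocks can be simulated exactly, in real arithmetic, with logarithmic overhead. This gives two randomized algorithms for matrices with $N$ nonzero entries. Feasible mixed packing and covering linear programs are solved to relative accuracy $\varepsilon$ in $\tilde O(N/\varepsilon)$ operations, independently of the width. Regression in the $\ell_\infty$ norm over $[-1,1]^n$ is solved to additive accuracy $\varepsilon\le\varrho$ in $\tilde O(N\varrho/\varepsilon)$ operations, where $\varrho$ is the largest Euclidean norm of a row.

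**Key words:** *coordinate descent, acceleration, local Lipschitz constants, non-uniform sampling, mixed packing and covering*

**Mathematics Subject Classification:** *65K05, 90C25, 90C05, 68W20*

## 1 Introduction

Coordinate descent methods replace a gradient step by many cheap steps, each of which changes one variable. Their complexity is usually stated in terms of coordinate Lipschitz constants, which are suprema over the whole domain. For losses such as the logistic one, only a few terms may be curved at any given point. The suprema can then greatly exceed the curvature that the iterates meet.

We consider the problem

$$\min_{x\in X}H(x),\tag{1.1}$$

where either $X=\mathbb R^n$, or $X=X_1\times\dots\times X_n$ and each $X_i$ is a compact interval of length $D_i>0$. The following is assumed throughout.

**Assumption 1.1.** (a) $H:\mathbb R^n\to\mathbb R$ is continuously differentiable, and there are $L_i>0$ such that

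$$|\nabla_iH(x+he_i)-\nabla_iH(x)|\le L_i|h|\qquad\text{whenever }x,\ x+he_i\in X.$$

(b) $H$ is $\sigma$-strongly convex for some $\sigma\ge0$.

(c) Problem (1.1) has a solution $x^*$.

Accelerated coordinate descent methods (ACDMs) go back to [18, 14]. For $X=\mathbb R^n$, sampling coordinate $i$ with probability proportional to $L_i^{1/2}$ gives the error $O(S_{1/2}^2\|x^0-x^*\|^2/K^2)$ after $K$ updates, where $S_{1/2}=\sum_iL_i^{1/2}$ [2, 19]. On a box, $nk$ uniformly sampled updates give the error

$$O\Big(k^{-2}\Big[H(x^0)-H(x^*)+\sum_iL_i(x_i^*-x_i^0)^2\Big]\Big),\tag{1.2}$$

see [11, 16]. For accelerated full-gradient methods, backtracking replaces the global constant by an average of the constants met along the trajectory [22, 7].

You and Ma [26] sought the same benefit for ACDM. They backtrack a common multiplier of the $L_i$ and report shorter running times. Their sampling distribution and their bounds still use the global constants. Other work uses local information of a special form. Sidford and Tian [24] sample from the local smoothness of the softmax function, inside outer acceleration schemes designed for $\ell_\infty$ regression. The methods in [17, 20] treat curvature that is bounded by an affine function of the optimality gap, and those in [12] exploit smaller constants on a sublevel set.

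In this paper we show that the global constants in both ACDM bounds can be replaced by trajectory averages. The local constants must be known before a coordinate is drawn, and they decide when each coordinate is updated. The results are as follows.

1. For $X=\mathbb R^n$, suppose that the local constants $\ell_i$ pass the usual sufficient-decrease test at the current point. Then $S_{1/2}$ can be replaced by the expected time average of $\sum_i\ell_i^{1/2}$ (Theorem 3.1).

2. On a box, suppose that $\ell_i$ is valid for steps of length $D_i/k$. Then $O(kT^2)$ expected updates of each coordinate give the expected error
$$e^{-T}\big(H(x^0)-H(x^*)\big)+\frac1{2k^2}\sum_i\bar\ell_i(x_i^*-x_i^0)^2 .$$
Here $T\ge1$ is a parameter, and $\bar\ell_i$ is a trajectory average in which $L_i$ has weight only $e^{-T}$ (Theorem 3.3). If the diagonal of the Hessian changes by at most a factor two over $3/k$ of the box, partial derivatives suffice to run the method. It is then accelerated in every norm that is invariant under sign changes, including $\ell_\infty$ (Corollary 3.4).

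3. For logistic regression on a box, the second method can be implemented in real arithmetic with logarithmic overhead per update (Theorem 4.1). It yields the bounds $\tilde O(N\varrho/\varepsilon)$ for $\ell_\infty$ regression and $\tilde O(N/\varepsilon)$ for feasible mixed packing and covering programs stated in the abstract (Corollaries 4.3 and 4.4). The notation $\tilde O$ hides powers of logarithms of $N$, of the inverse relative accuracy and of the inverse failure probability.

The two bounds in item 3 improve the best comparable ones known to us. For mixed packing and covering, the width-independent nearly linear bound is $\tilde O(N/\varepsilon^2)$ [27, 21]. A dependence $1/\varepsilon$ was known at the price of a factor equal to the width, that is, the largest number of nonzeros in a row [5], or of a factor polynomial in the dimension [3]. The bound $\tilde O(N/\varepsilon)$ was known for pure packing and for pure covering [1, 25]. For $\ell_\infty$ regression, Sherman's bound [23] has the largest $\ell_1$ norm of a row in place of $\varrho$; see also [24]. For dense matrices with more rows than columns, variance reduction [8] gives a bound comparable to ours over the Euclidean ball that contains the box.

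Several ingredients are borrowed. Running Nesterov's coupling in continuous time, with updates at Poisson times of constant intensity, is due to Even et al. [10]. The coupled step on a box is that of [11, 16]. Accumulating a diagonal metric is the idea of AdaGrad [9]. State-dependent coordinate clocks appear in the Zig-Zag sampler [4]. The splitting of variables in Section 4.3 is adapted from [25]. Our contribution is to couple the clocks, the metric and the step lengths so that every coordinate is updated only $O(kT^2)$ times in expectation, however its local constant varies.

Section 2 describes the two methods and Section 3 analyzes them. Section 4 derives running times for three classical problems, and Section 5 discusses limitations.

## 2 ACDMs with Local Clocks

The methods evolve in continuous time $t\in[0,T]$. Coordinate $i$ has a clock of intensity $r_i(t)$: given the past, it rings in $[t,t+dt]$ with probability $r_i(t)\,dt$. No two clocks ring together. A ring of clock $i$ is called an *update* of coordinate $i$, and it costs one partial derivative. Between rings the variables follow linear differential equations that do not involve $H$.

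The local constants $\ell_i=\ell_i(t)$ are predictable, that is, determined by the history before time $t$. The main case is that they are given functions of the current point. At a ring, plain symbols denote the old values and a superscript $+$ denotes the new ones.

For $X=\mathbb R^n$ we require that, at the current point $x$ and for all $i$,

$$\underline L\le\ell_i\le L_i,\qquad H\Big(x-\frac{\nabla_iH(x)}{\ell_i}e_i\Big)\le H(x)-\frac{(\nabla_iH(x))^2}{2\ell_i}.\tag{2.1}$$

Here $\underline L>0$ is arbitrary and does not enter the bounds. The second inequality is the acceptance test of [26].

**Algorithm 2.1.** ACDM with local clocks, unconstrained version

**Input:** $x=v=x^0$ and $T>0$. Let $A(t)=t^2/4$ if $\sigma=0$, and $A(t)=\sigma^{-1}\sinh^2(\sqrt\sigma\,t/2)$ if $\sigma>0$. Let $B=1+\sigma A$.

1. Between rings, $\dot x=\frac{A'}{A}(v-x)$ and $\dot v=\frac{B'}{B}(x-v)$.
2. Clock $i$ has intensity $r_i=\sqrt{\ell_i}$.
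3. When clock $i$ rings, set
$$x_i^+=x_i-\frac{\nabla_iH(x)}{\ell_i},\qquad v_i^+=v_i-\frac{A'}{B\,r_i}\nabla_iH(x).$$
4. Return $x(T)$.

**Remark 2.2.** We have $(A')^2=AB$. Nothing moves before the first ring, so the singularity of $A'/A$ at $t=0$ is harmless. In [26], the accepted multiplier, and with it the extrapolated point, may depend on the index just drawn, whereas the expectation leading to their inequality (3.6) treats both as fixed. We do not rely on that analysis. Here all parameters are fixed before the ring.

On a box we choose numbers $k_i\ge2$, which set the update frequencies. We require that, at the current point $x$ and for all $i$, we have $0\le\ell_i\le L_i$ and

$$H(x+he_i)\le H(x)+h\nabla_iH(x)+\frac{\ell_i}2h^2\quad\text{if }|h|\le D_i/k_i\text{ and }x+he_i\in X.\tag{2.2}$$

**Algorithm 2.3.** ACDM with local clocks, box version

**Input:** $x=v=x^0\in X$, $T>0$, and $\theta_i=0$, $W_i=L_i/k_i^2$, $\omega_i=1/k_i$ for all $i$.

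1. Between rings, $v$ is constant, $\dot x=v-x$, $\dot\theta_i=-\theta_i$ and $\dot W_i=-W_i$. Moreover, $\dot\omega_i=1/2$ while $\omega_i<1/k_i$, and $\dot\omega_i=0$ otherwise.
2. Clock $i$ has intensity
$$r_i=\max\{1/\omega_i,\ \rho_i\},\qquad\text{where }\rho_i=\frac{\ell_i}{k_iW_i}.$$
3. When clock $i$ rings, put $\tau=1/r_i$ and set
$$\theta_i^+=\theta_i+\tau\nabla_iH(x),\qquad W_i^+=W_i+\tau\ell_i/k_i^2,\qquad\omega_i^+=\tau,$$
$$v_i^+=\Pi_{X_i}\big(x_i^0-\theta_i^+/W_i^+\big),\qquad x_i^+=x_i+\tau(v_i^+-v_i),$$
where $\Pi_{X_i}$ is the projection onto $X_i$.
4. Return $x(T)$.

**Remark 2.4.** The variables $\theta_i$ and $W_i$ estimate moving averages of $\nabla_iH$ and $\ell_i/k_i^2$. When $\ell_i$ rises far above its average, clock $i$ rings rapidly and the steps become short. These rings raise $W_i$, which ends the burst. The variable $\omega_i$ makes the step length recover gradually afterwards, and this keeps $x$ in the box.

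## 3 Convergence Analysis

Let $F$ be a function of time and of the state. Write $\dot F$ for its derivative between rings and $\Delta_iF$ for the jump that it would make if clock $i$ rang. The compensation formula for point processes [6, Chapter II] states that

$$\mathbb EF(T)=F(0)+\mathbb E\int_0^T\mathcal GF\,dt,\qquad\mathcal GF=\dot F+\sum_ir_i\,\Delta_iF,\tag{3.1}$$

provided that the terms are integrable. In particular, the expected number of updates of coordinate $i$ is $\mathbb E\int_0^Tr_i\,dt$.

Integrability holds in all our uses. The intensities are bounded on $[0,T]$ (for Algorithm 2.3, see Lemma 3.2), so the number of rings has all exponential moments. In Algorithm 2.1, $x$ and $v$ move toward each other between rings. A ring multiplies $1+\|x-x^*\|+\|v-x^*\|$ by a bounded factor, since $\ell_i\ge\underline L$ and $\nabla H$ is Lipschitz [18]. In Algorithm 2.3, all jumps are bounded, and $W_i$ and $\omega_i$ are bounded away from zero.

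**Theorem 3.1.** *Let $X=\mathbb R^n$, and suppose that Assumption 1.1 and (2.1) hold. Put*

$$\bar S=\frac1T\,\mathbb E\int_0^T\sum_i\sqrt{\ell_i(t)}\,dt\ \le\ S_{1/2}.$$

*Then Algorithm 2.1 makes $K=\bar ST$ updates in expectation, and*

$$\mathbb EH(x(T))-H(x^*)\le\begin{cases}\dfrac{2\bar S^2\|x^0-x^*\|^2}{K^2},&\sigma=0,\\[3mm]\dfrac{\sigma\|x^0-x^*\|^2}{2\sinh^2\big(\sqrt\sigma K/(2\bar S)\big)},&\sigma>0.\end{cases}$$

*Proof.* Let $\Phi=A\,(H(x)-H(x^*))+\frac B2\|v-x^*\|^2$ and $g=\nabla H(x)$. Since $B'=\sigma A'$,

$$\dot\Phi=A'\Big[H(x)-H(x^*)+\langle g,v-x\rangle+\frac\sigma2\|x-x^*\|^2-\frac\sigma2\|x-v\|^2\Big].$$

By (2.1), $r_i^2=\ell_i$ and $(A')^2=AB$,

$$\Delta_i\Phi\le-\frac{Ag_i^2}{2\ell_i}-\frac{A'}{r_i}g_i(v_i-x_i^*)+\frac{(A')^2g_i^2}{2B\ell_i}=-\frac{A'}{r_i}g_i(v_i-x_i^*).$$

Hence, by Assumption 1.1(b),

$$\mathcal G\Phi\le A'\Big[H(x)-H(x^*)+\langle g,x^*-x\rangle+\frac\sigma2\|x-x^*\|^2\Big]\le0 .$$

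Now (3.1) gives $\mathbb EH(x(T))-H(x^*)\le\|x^0-x^*\|^2/(2A(T))$. Substitute $T=K/\bar S$. □

We turn to the box version.

**Lemma 3.2.** *In Algorithm 2.3, the following hold for all $i$ and $0\le t_0\le t\le T$:*

*(i) $k_i\le1/\omega_i(t)\le r_i(t)\le k_ie^T$;*

*(ii) $x_i(t)\in X_i$;*

*(iii) $|x_i(t)-x_i(t_0)|\le D_i\,(t-t_0+1/k_i)$.*

*Proof.* We drop the index $i$.

(i) A ring cannot increase $\omega$, because $\tau\le\omega$. Hence $\omega\le1/k$ always. Since $W(t)\ge e^{-t}L/k^2$ and $\ell\le L$, we have $\rho\le ke^T$. The quantity $1/\omega$ does not increase between rings and becomes $\max\{1/\omega,\rho\}$ at a ring. So it never exceeds $ke^T$.

(ii) Translate so that $X_i=[0,D]$, and let $y=x-\omega v$. Note that $v\in[0,D]$ by construction. Between rings,

$$\dot y=-y+(1-\omega-\dot\omega)v\ge-y,$$

because $\omega\le1/2$ and $\dot\omega\le1/2$. At a ring, $y^+=x-\tau v\ge y$. Thus $e^ty(t)$ is nondecreasing. As $y(0)\ge0$, we get $x\ge y\ge0$. The same argument for the reflected interval gives $x\le D$.

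(iii) We have $0\le y(t_0)\le D$ and $y(t_0)\ge x(t_0)-D/k$. Therefore

$$x(t)\ge y(t)\ge e^{-(t-t_0)}y(t_0)\ge x(t_0)-D/k-(t-t_0)D.$$

Reflection gives the opposite bound. □

The next theorem is our main result.

**Theorem 3.3.** *Let $X$ be a box, let $k_i\ge2$, and suppose that Assumption 1.1 and (2.2) hold. Define*

$$\bar\ell_i=e^{-T}L_i+\mathbb E\int_0^Te^{t-T}\ell_i(t)\,dt.$$

*Then Algorithm 2.3 has the following properties.*

*(i) The expected number of updates of coordinate $i$ is at most $k_iT(4T+3)$.*

*(ii) For every $u\in X$, with $d=u-x^0$,*

$$\mathbb EH(x(T))\le e^{-T}\Big(H(x^0)+\sum_i\frac{L_id_i^2}{2k_i^2}\Big)+\mathbb E\int_0^Te^{t-T}\Lambda(t)\,dt,\tag{3.2}$$

*where, with $x=x(t)$,*

$$\Lambda(t)=H(x)+\langle\nabla H(x),u-x\rangle+\sum_i\frac{\ell_i(t)\,d_i^2}{2k_i^2}.$$

*In particular,*

$$\mathbb EH(x(T))-H(u)\le e^{-T}\big(H(x^0)-H(u)\big)+\sum_i\frac{\bar\ell_i\,d_i^2}{2k_i^2}.\tag{3.3}$$

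*Proof.* (i) We drop the index $i$, and bound the two terms that define $r$ separately.

Since $r\tau=1$, we have $\mathcal G(e^tW)=e^t\ell/k^2$. Hence $\mathbb EW(T)=\bar\ell/k^2\le W(0)$, and Jensen's inequality gives $\mathbb E\ln W(T)\le\ln W(0)$. A ring multiplies $W$ by $1+\tau\rho/k$, where $0\le\tau\rho/k\le1$. Using $\ln(1+s)\ge s/2$ on $[0,1]$, we obtain $\mathcal G\ln W\ge-1+\rho/(2k)$. By (3.1),

$$\mathbb E\int_0^T\rho\,dt\le2kT.\tag{3.4}$$

Next, a ring lowers $\ln\omega$ by $\ln(\omega r)$. This is zero if $\rho\le1/\omega$. Otherwise $r=\rho$, and $\ln(\omega r)\le T$ by Lemma 3.2(i). Hence

$$\mathcal G\ln\omega\ge\frac{\mathbf 1\{\omega<1/k\}}{2\omega}-T\rho.$$

Since $\omega(T)\le\omega(0)$, (3.1) and (3.4) give

$$\mathbb E\int_0^T\frac{\mathbf 1\{\omega<1/k\}}{\omega}\,dt\le4kT^2.\tag{3.5}$$

Finally, $r\le k+\omega^{-1}\mathbf 1\{\omega<1/k\}+\rho$. Together with (3.4) and (3.5), this proves (i).

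(ii) Define

$$\psi(z)=\langle\theta,z\rangle+\frac12\sum_iW_i(z_i-x_i^0)^2 .$$

At all times $v$ minimizes $\psi$ over $X$. Indeed, this holds initially and after each ring, and between rings $\psi$ is only multiplied by a positive factor. Let

$$\Phi=H(x)+\psi(u)-\psi(v)\ \ge\ H(x),\qquad g=\nabla H(x).$$

Between rings,

$$\dot\Phi=\langle g,v-x\rangle-\big(\Phi-H(x)\big).\tag{3.6}$$

Consider a ring of clock $i$, and let $w=v_i^+-v_i$. The step $\tau w$ has length at most $D_i/k_i$ and stays in $X$, by Lemma 3.2. So (2.2) applies:

$$H(x^+)-H(x)\le\tau g_iw+\frac{\tau^2\ell_i}2w^2.$$

By the definition of $\psi$,

$$\psi^+(u)-\psi(u)=\tau g_iu_i+\frac{\tau\ell_id_i^2}{2k_i^2}.$$

Since $v$ minimizes $\psi$, which is $W_i$-strongly convex in coordinate $i$, and since $W_i^+\ge W_i$,

$$\psi^+(v^+)\ge\psi(v^+)+\tau g_iv_i^+\ge\psi(v)+\frac{W_i}2w^2+\tau g_iv_i^+.$$

Moreover, $\tau\le1/k_i$ and $\tau\rho_i\le1$ imply $\tau^2\ell_i\le W_i$. Combining these four relations gives

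$$\Delta_i\Phi\le\tau\Big[g_i(u_i-v_i)+\frac{\ell_id_i^2}{2k_i^2}\Big].$$

Multiply by $r_i=1/\tau$, sum over $i$, and add (3.6). The result is $\mathcal G\Phi\le-\Phi+\Lambda$. Applying (3.1) to $e^t\Phi$ proves (3.2). Convexity gives $H(x)+\langle g,u-x\rangle\le H(u)$, and (3.3) follows. □

When curvature varies slowly enough, the local constants can be measured rather than supplied.

**Corollary 3.4.** *Let $X$ be a box, let $H\in C^2$ satisfy Assumption 1.1, and let $k\ge2$. Suppose that for all $i$ and all $x,y\in X$,*

$$\nabla^2_{ii}H(y)\le2\nabla^2_{ii}H(x)\qquad\text{whenever }|y_l-x_l|\le3D_l/k\text{ for all }l.\tag{3.7}$$

*Then Algorithm 2.3 with $k_i=k$ can be run with at most $n(4kT^2+5kT+2)$ partial derivatives in expectation and no other oracle calls. For $d=x^*-x^0$, it satisfies*

$$\mathbb EH(x(T))-H(x^*)\le e^{-T}\Big(H(x^0)-H(x^*)+\sum_i\frac{L_id_i^2}{2k^2}\Big)+\frac4{k^2}\max_{p\in X}\sum_i\nabla^2_{ii}H(p)\,d_i^2 .$$

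*If a norm $\|\cdot\|_\diamond$ is invariant under sign changes of the coordinates, and $h^\top\nabla^2H(p)h\le L\|h\|_\diamond^2$ for all $p\in X$ and all $h$, then the last term is at most $4L\|d\|_\diamond^2/k^2$.*

*Proof.* At each time $t_0\in\{0,1/k,2/k,\dots\}$ before $T$, let $p=x(t_0)$. For each $i$, choose $h=\pm D_i/k$ with $p+he_i\in X$, and compute

$$q_i=\frac{\nabla_iH(p+he_i)-\nabla_iH(p)}{h}.$$

By (3.7), $\frac12\nabla^2_{ii}H(p)\le q_i\le2\nabla^2_{ii}H(p)$. Use $\ell_i=\min\{4q_i,L_i\}$ on $(t_0,t_0+1/k]$.

By Lemma 3.2(iii), each point that occurs in (2.2) during this interval differs from $p$ by at most $3D_l/k$ in each coordinate $l$. At such points $\nabla^2_{ii}H\le\min\{4q_i,L_i\}$, so (2.2) holds. The measurements cost at most $2n(kT+1)$ partial derivatives, and the intensities need no further calls. Since $\ell_i\le8\nabla^2_{ii}H(p)$, Theorem 3.3 gives the stated bounds.

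For the last claim, $\sum_i\nabla^2_{ii}H(p)d_i^2$ is the mean of $h^\top\nabla^2H(p)h$ over the vectors $h=(\pm d_1,\dots,\pm d_n)$. □

The method does not need to know the norm. For comparison, full-gradient methods have no dimension-free $O(1/k^2)$ rate on the class of all convex functions that are smooth in $\ell_\infty$ [13].

## 4 Running Times on Classical Problems

In this section $a^1,\dots,a^m\in\mathbb R^n$ are the rows of a matrix with $N$ nonzero entries and no zero row or column. Arithmetic operations, comparisons, $\exp$, $\ln$ and the generation of a uniform random number each cost one unit. Condition (3.7) is not assumed.

### 4.1 Logistic regression

Consider

$$H(x)=\sum_{j=1}^m\phi(s_j(x)),\qquad\phi(s)=\ln(1+e^s),\qquad s_j(x)=\langle a^j,x\rangle-b_j.\tag{4.1}$$

**Theorem 4.1.** *Let $X$ be a box, $x^0\in X$ and $T\ge1$. Let $k\ge2$ satisfy $k\ge D_i|a_i^j|$ for all $i,j$. Then Algorithm 2.3 can be run on (4.1) in $O(NkT^2\log(2N))$ expected operations so that, for every $u\in X$,*

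$$\mathbb EH(x(T))\le\sum_{j=1}^m\phi\big(s_j(u)+\delta_j\big)+e^{-T}\big(H(x^0)+N\big),\tag{4.2}$$

*where $\delta_j=k^{-2}\sum_i(a_i^j)^2(u_i-x_i^0)^2$.*

*Proof.* **Error.** Since $0\le\phi''\le\phi'$, we have $\phi''(s+h)\le e^{|h|}\phi'(s)$. For $|h|\le1$, this gives

$$\phi(s+h)-\phi(s)-\phi'(s)h\le\phi'(s)\big(e^{|h|}-1-|h|\big)\le\phi'(s)h^2.$$

So Assumption 1.1 and (2.2) hold with

$$k_i=k,\qquad\ell_i=2\sum_j(a_i^j)^2\phi'(s_j(x)),\qquad L_i=2\sum_j(a_i^j)^2.$$

With this choice, the convexity of $\phi$ yields

$$\Lambda=\sum_j\Big[\phi(s_j(x))+\phi'(s_j(x))\big(s_j(u)+\delta_j-s_j(x)\big)\Big]\le\sum_j\phi\big(s_j(u)+\delta_j\big).$$

Also $\sum_iL_id_i^2/(2k^2)=\sum_j\delta_j\le N$. Thus (4.2) follows from (3.2).

**Storage.** The quantities $v_i$, $\xi_i=e^t(x_i-v_i)$, $e^t\theta_i$ and $\hat W_i=e^tW_i$ change only when clock $i$ rings. We store them, together with the time of the last ring of clock $i$ and the value of $\omega_i$ at that time. For each row we store $\alpha_j=s_j(v)$ and $\beta_j=\langle a^j,\xi\rangle$, so that

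$$s_j(x(t))=\alpha_j+\beta_je^{-t}.$$

For each row we also keep a balanced binary tree of partial sums. Its leaves are the nonzero numbers $(a_i^j)^2/\hat W_i$, and $\Omega_j$ denotes their total.

Let $N_i$ be the number of nonzeros in column $i$. At any time, $\nabla_iH$, $\ell_i$ and $r_i$ can be computed in $O(N_i)$ operations. An update of coordinate $i$ affects only the $N_i$ rows that meet column $i$, and costs $O(N_i\log(2N))$.

**Clocks.** We simulate the rings by thinning [15], using $n+m$ auxiliary clocks. The auxiliary clock of coordinate $i$ has intensity $1/\omega_i$ and proposes $i$. The auxiliary clock of row $j$ has intensity

$$\frac{2\Omega_j}k\,e^{2\lceil t\rceil}\,e^{-t}\phi'\big(\alpha_j+\beta_je^{-t}\big).$$

It proposes coordinate $i$ with probability $(a_i^j)^2/(\hat W_i\Omega_j)$, using the tree of row $j$. Since

$$\rho_i=\frac{2e^t}k\sum_j\frac{(a_i^j)^2}{\hat W_i}\,\phi'(s_j(x)),$$

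coordinate $i$ is proposed with total intensity

$$\bar r_i=1/\omega_i+e^{2(\lceil t\rceil-t)}\rho_i\in[r_i,\,9r_i].$$

We accept a proposal with probability $r_i/\bar r_i$. The accepted proposals have exactly the intensities required by Algorithm 2.3.

It remains to generate the auxiliary ring times. As long as its parameters are unchanged, $1/\omega_i$ has a primitive made of one logarithmic piece and one linear piece. Between consecutive integers, the intensity of row $j$ is a constant multiple of the derivative of $\phi(\alpha_j+\beta_je^{-t})$, or of $e^{-t}$ if $\beta_j=0$. All these primitives can be inverted in $O(1)$ operations, because $\phi^{-1}(y)=\ln(e^y-1)$. So one exponential random variable gives the next ring of an auxiliary clock, or shows that there is none before the next integer time.

We keep the next ring times in a heap. After each proposal, we redraw the time of the clock that rang and of the clocks whose parameters changed. At integer times we redraw all of them. This is exact because Poisson processes have independent increments.

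A proposal of coordinate $i$ costs $O(N_i\log(2N))$. By Theorem 3.3(i), there are at most $9kT(4T+3)$ of them in expectation. Summing over $i$, and adding $O(NT\log(2N))$ for the initialization and the integer times, completes the proof. □

Since $\phi'\le\phi$, the first term in (4.2) is at most $e^{\max_j\delta_j}H(u)$. So the error is relative and depends on the largest $\delta_j$. In contrast, the global constants in (1.2) produce an additive error of order $\sum_j\delta_j$. This difference is the source of the improvements below.

**Lemma 4.2.** *Let $X$ be a box, $x^0\in X$ and $\mu>0$. Let $k\ge2$ satisfy $k\ge D_i|a_i^j|/\mu$ for all $i,j$. There is a randomized algorithm that uses $O(Nk\log^3(kN))$ operations and has the following property. If some $u\in X$ satisfies*

$$\langle a^j,u\rangle+\frac1{\mu k^2}\sum_i(a_i^j)^2(u_i-x_i^0)^2\le b_j\qquad\text{for all }j,\tag{4.3}$$

*then with probability at least $1/2$ it returns $x\in X$ with $\langle a^j,x\rangle\le b_j+\mu\ln(8m)$ for all $j$.*

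*Proof.* Apply Theorem 4.1 with

$$s_j(x)=\frac{\langle a^j,x\rangle-b_j}\mu-\ln(8m),\qquad T=\ln\big(8(k+2)N\big).$$

By (4.3), $s_j(u)+\delta_j\le-\ln(8m)$. Since $\phi(s)\le e^s$, the first term of (4.2) is at most $1/8$.

Each nonzero entry contributes at most $k$ to $s_j(x^0)-s_j(u)$, and $s_j(u)\le0$. As $\phi(s)\le\max\{s,0\}+1$, we get $H(x^0)\le kN+m\le(k+1)N$. So the second term of (4.2) is also at most $1/8$.

By Markov's inequality, $H(x(T))\le\ln2$ with probability at least $1-1/(4\ln2)>0.6$. In that event every $s_j(x(T))$ is nonpositive, which is the required conclusion. Aborting the run at ten times the bound on its expected cost loses probability at most $0.1$. □

### 4.2 Regression in the $\ell_\infty$ norm

Let $F(x)=\max_j(\langle a^j,x\rangle-b_j)$ and $\varrho=\max_j\|a^j\|_2$. Regression in $\ell_\infty$ is the case in which the rows and right-hand sides come in opposite pairs.

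**Corollary 4.3.** *Let $X=[-1,1]^n$, $0<\varepsilon\le\varrho$ and $0<\eta<1$. A point $x\in X$ with $F(x)\le\min_XF+\varepsilon$ can be found with probability at least $1-\eta$ in $\tilde O(N\varrho/\varepsilon)$ operations.*

*Proof.* Take $x^0=0$, $\mu=\varepsilon/(4\ln(8m))$ and $k=2\varrho/\mu$. The quadratic term in (4.3) is at most $\mu/4\le\varepsilon/4$. Hence, for any level $\lambda\ge\min_XF$, condition (4.3) holds with right-hand sides $b_j+\lambda+\varepsilon/4$. Lemma 4.2 then finds a point with $F(x)\le\lambda+\varepsilon/2$ with probability at least $1/2$, and this inequality can be checked.

Since $\min_XF\in[F(0)-\varrho\sqrt n,\,F(0)]$, we bisect over a grid of spacing $\varepsilon/2$. We accept a level if a point as above is found. Each level is tried a logarithmic number of times, so that with probability at least $1-\eta$ every rejected level is below $\min_XF$. The search ends with a rejected level next to an accepted one. The point found at the accepted level is $\varepsilon$-optimal. □

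### 4.3 Mixed packing and covering

Let $P$ and $C$ be nonnegative matrices with $n$ columns. Suppose that, stacked together, they have $m$ rows, $N$ nonzero entries, and no zero row or column.

**Corollary 4.4.** *Let $0<\varepsilon<1$, and suppose that some $x^*\ge0$ satisfies $Px^*\le\mathbf 1$ and $Cx^*\ge\mathbf 1$. There is a randomized algorithm that uses*

$$O\big(N\varepsilon^{-1}\log^5(2N/\varepsilon)\big)$$

*operations and, with probability at least $1/2$, returns $x\ge0$ with $Px\le(1+\varepsilon)\mathbf 1$ and $Cx\ge(1-\varepsilon)\mathbf 1$. The bound does not depend on the width or on the sizes of the entries.*

*Proof.* A variable whose column in $P$ is zero can be set large enough to satisfy every covering row in which it occurs. We delete such variables and rows. We scale the remaining variables so that $\max_jP_{ji}=1$ for all $i$. Then $x_i^*\le1$.

Let $\gamma=\varepsilon/3$ and $J=\lceil\log_2(n/\gamma)\rceil$. Following the idea of [25], we replace $x_i$ by variables $y_{il}\in[0,1]$, $0\le l\le J$, with entries

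$$\tilde P_{j,il}=2^{-l}P_{ji},\qquad\tilde C_{j,il}=\min\{2^{-l}C_{ji},\,2\}.$$

All new entries lie in $[0,2]$. For any such $y$, the point $x_i=\sum_l2^{-l}y_{il}$ satisfies $Px=\tilde Py$ and $Cx\ge\tilde Cy$.

We construct a comparison point $u$. If $x_i^*>2^{-J-1}$, choose $l\le J$ with $2^lx_i^*\in(1/2,1]$ and put $u_{il}=2^lx_i^*$. Otherwise put $u_{iJ}=1$. All other entries of $u$ are zero. In both cases, variable $i$ contributes at least $\min\{C_{ji}x_i^*,1\}$ to covering row $j$. Its contribution to a packing row exceeds that of $x_i^*$ by at most $2^{-J}\le\gamma/n$. Hence

$$\tilde Pu\le(1+\gamma)\mathbf 1,\qquad\tilde Cu\ge\mathbf 1.$$

Apply Lemma 4.2 on the unit box to the rows of $\tilde P$ and $-\tilde C$. Take the starting point $0$, $\mu=\gamma/\ln(8m)$ and $k=2/\mu$. For a row $c$ of $\tilde P$ or $\tilde C$, the quadratic term in (4.3) is

$$\frac\mu4\sum_{i,l}c_{il}^2u_{il}^2\le\frac\gamma2\langle c,u\rangle.$$

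So the left side of (4.3) is at most $(1+\gamma/2)(1+\gamma)\le1+2\gamma$ for a packing row. For a covering row it is at most $-(1-\gamma/2)\langle c,u\rangle\le-(1-\gamma)$, however large $\langle c,u\rangle$ may be.

With these right-hand sides, Lemma 4.2 returns, with probability at least $1/2$, a point $y$ with $\tilde Py\le(1+3\gamma)\mathbf 1$ and $\tilde Cy\ge(1-2\gamma)\mathbf 1$. The corresponding $x$ is the required point. The new matrix has at most $N(J+1)$ nonzeros, and $k=O(\varepsilon^{-1}\log(2N))$. This gives the operation count. □

The output can be checked in $O(N)$ operations. So $\lceil\log_2(1/\eta)\rceil$ independent runs reduce the failure probability to $\eta$.

## 5 Discussions

We have shown that accelerated coordinate descent needs to pay only for the average curvature along its trajectory, provided that the local constants decide when each coordinate is updated. For logistic regression this gain is a gain in running time, and it leads to a width-independent $\tilde O(N/\varepsilon)$ algorithm for mixed packing and covering.

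Theorems 3.1 and 3.3 count updates. They assume that valid local constants for all coordinates are available before a ring, which is more than backtracking on the sampled coordinate provides. We have accounted for the cost of this information in two cases: under the stability condition (3.7), and for the logistic model (4.1).

The running times are proved in real arithmetic, and we have not optimized the logarithmic factors or carried out numerical experiments. On an infeasible mixed packing and covering instance, the method gives no dual certificate. Its running time also rests on sequential random updates, and we do not know whether a deterministic or highly parallel algorithm can match Corollary 4.4.
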